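# The Computational Complexity of Reinforcement Learning with Delayed Observations: Hardness with Two States and Tractability with Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) with state observations delayed by $D$ steps is statistically efficient, but the known algorithms take time exponential in $D$. Existing hardness results use large state spaces and leave open whether a small system can be hard because of delay alone. We show that it can. Planning under delay is PSPACE-complete with **two states and two actions**, and it needs time exponential in $D$ under the exponential time hypothesis. With 25 states and horizon $H$, it is PSPACE-hard to distinguish optimal value $(1-o(1))H$ from optimal value at most $1$. We also construct one fixed stationary MDP whose delayed value function is EXPTIME-complete. On the positive side, for any fixed number of states and any fixed $\kappa>0$, we give a polynomial-time learner that acts under delay $D$ and has $\tilde O(\sqrt K)$ regret over $K$ episodes against the best policy for delay $(1+\kappa)D$.

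## 1 Introduction

An agent whose observations arrive $D$ steps late must act on an old state and on the actions it has taken since. The classical solution appends these actions to the state. A Markov decision process (MDP) with $S$ states and $A$ actions then becomes an augmented MDP with $SA^D$ states.

Chen et al. (2023) showed that this exponential growth does not carry over to the regret, and Lee and Jamieson (2026) determined the minimax rate. Both algorithms still plan in the augmented MDP. Chen et al. leave efficient planning to future work and suggest pairing their method with a planning oracle. We ask when such an oracle can exist, in the basic case of a small system with a long delay.

**Why existing hardness results do not answer the question.** Walsh et al. (2009) proved that delayed planning is NP-hard. Their reduction makes the delay so long that nothing is observed, and encodes a hard problem in a large state space. For fixed $S$, such instances can be approximated to any inverse-polynomial accuracy in polynomial time by discretizing the belief. The same holds for missing observations, and for every partially observed MDP (POMDP) with a fixed number of latent states. One might therefore expect the action queue of a small system to be compressible.

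**Our results.** We show that this expectation is false, and that it becomes true if the benchmark is given a slightly longer delay.

- With $S=A=2$, delayed planning is PSPACE-complete. It stays hard at additive error $H^{1-\delta}$, and under the exponential time hypothesis it has no $2^{o(D)}\mathrm{poly}(H)$ algorithm (Theorem 4.1).
- With $S=25$ and $A=2$, it is PSPACE-hard to distinguish value at least $H-H^\delta$ from value at most $1$ (Theorem 4.2). Under standard assumptions, efficient learners therefore have nearly maximal regret, and good policies have no polynomial-size representation (Corollary 4.3).
- For one fixed stationary MDP, evaluating the augmented value function is EXPTIME-complete. Here exponential time in $D$ is necessary unconditionally (Theorem 4.4).
- For fixed $S$ and $\kappa$, polynomial time suffices to act under delay $D$ and match the best policy for delay $(1+\kappa)D$, both in planning and in learning (Theorems 5.1 and 5.3). Consequently, every small MDP can be approximately solved at most values of the delay (Corollary 5.2).

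The lower bounds share one mechanism. An error that is noticed exactly $D$ steps after it occurs acts as a stopwatch. Its cost couples two actions that are $D$ steps apart, although the MDP is too small to measure that distance.

### 1.1 Related Work

State augmentation is developed in Altman and Nain (1992) and Katsikopoulos and Engelbrecht (2003). The closest hardness results are those of Walsh et al. (2009) and Lee and Jamieson (2026), both obtained through unobservable MDPs. POMDP planning is PSPACE-complete (Papadimitriou and Tsitsiklis, 1987) and hard to approximate (Lusena et al., 2001). Fränzle et al. (2025) determine the complexity of winning a graph game under every delay. In all of these results, the number of states grows with the instance.

We borrow several standard ideas. Writing a computation in one line and checking symbols at a fixed distance is familiar from corridor tiling (Chlebus, 1986). Interactive proofs were used to show inapproximability of stochastic problems by Condon et al. (1997). Our planner combines grid rounding (Lovejoy, 1991) with block summaries like those used for delay games (Klein and Zimmermann, 2016). Its guarantee is a form of resource augmentation (Kalyanasundaram and Pruhs, 2000). Our learner uses an optimistic absorbing state in the style of Brafman and Tennenholtz (2002).

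### 1.2 MDP Preliminaries

As in Chen et al. (2023), an episodic MDP has state space $\mathcal S$, action space $\mathcal A$, horizon $H$, and step-dependent rewards $r_h(s,a)\in[0,1]$ and transitions $p_h(\cdot\mid s,a)$. The initial state $s_1$ is fixed and known. We write $P_h(a)$ for the stochastic matrix with rows $p_h(\cdot\mid s,a)$, and $V^\pi$ for the expected total reward of a policy $\pi$. An instance lists its rational rewards and transitions step by step.

**Notation.** The exponential time hypothesis (ETH) implies that 3-SAT with $n$ variables has no $2^{o(n)}$-time algorithm (Impagliazzo and Paturi, 2001). The other standard results we use are stated in Appendix D.

## 2 Problem Formulation

### 2.1 MDPs with Delayed Observations

A policy is *$D$-executable* if $a_h$ depends only on $s_1,\dots,s_{\max\{1,h-D\}}$, on earlier actions, and on independent randomness. Thus $D=0$ means no delay, and the outcome of step $t$ is first available at step $t+D+1$.

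Let $V_D^*$ be the largest value of a $D$-executable policy. It is attained by a deterministic policy and is nonincreasing in $D$. Constant delay is a special case of stochastic delay, so our lower bounds also apply to the model of Chen et al. (2023).

### 2.2 Efficient Learning

A learner knows $D$ and the rewards. It plays $D$-executable policies $\pi^1,\dots,\pi^K$ and sees each full trajectory when its episode ends. For $\kappa\ge0$, define
$$
\mathtt{Regret}_\kappa(K)=\sum_{k=1}^K\Big(V^*_{\lfloor(1+\kappa)D\rfloor}-V^{\pi^k}\Big).
$$
The usual regret is $\mathtt{Regret}_0$. A learner is *efficient* if its running time is polynomial in $K$ and the size of the instance.

## 3 Construction of Two-State Hard Instances

We first express interactive computation as a game on a sequence of signs. We then realize that game in a two-state MDP.

### 3.1 Shift-Register Games

A *register program* has $n\ge2$ registers with values in $\{\pm1\}$, all initially $1$. It runs a list of $m$ instructions of three kinds:

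- a prover, who sees the past, chooses the value of a register;
- a register is set by a fair coin;
- a given map $\{\pm1\}^2\to\{\pm1\}^2$ is applied to two adjacent registers.

Its value is the largest probability with which the prover can make register 1 end at $1$.

A *shift-register game* has a width $W\ge1$, a length $T>W$, and a set $C\subseteq\{W+2,\dots,T\}$ whose elements are more than $W$ apart. Starting from $y_0=1$, signs $y_1,\dots,y_T$ are produced in order. If $i\in C$, then $y_i$ is a fair coin. Otherwise a player who sees the past chooses $y_i$. The payoff is
$$
\Phi(y)=\sum_{i=1}^{T-W}f_i(y_{i-1},y_i,y_{i+W}),\qquad f_i:\{\pm1\}^3\to[-1,1].
$$
For $i\in C$, we require that $f_i$ ignore its first argument. The value $\mathrm{val}$ of the game is the largest expected payoff.

**Proposition 3.1.** *A register program with $n$ registers can be converted in polynomial time into a shift-register game of width $2n+1$ with the same value.*

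Appendix A.1 contains the proof.

### 3.2 Embedding the Game in a Delayed MDP

The agent will hold the current sign $y_i$ in the state and will repeatedly be asked to report it. Occasionally the state flips, with a probability that depends on the action. After a flip at step $t$, the agent reports wrongly until step $t+D$. We choose the penalties for wrong reports so that their variable part telescopes and leaves only $a_{t+D}$. The expected cost of the flip then contains the product $a_ta_{t+D}$.

Given a game, set
$$
\mathcal S=\mathcal A=\{\pm1\},\quad s_1=1,\quad H=6T,\quad D=6W+3,\quad \eta=\frac1{130H^3}.
$$
Write $\langle i,q\rangle=6(i-1)+q$ for $1\le i\le T$ and $1\le q\le6$. We distinguish the following steps.

- The *test* steps are $\langle i,q\rangle$ with $q\ne2$.
- The *write* steps are $\langle i,2\rangle$ with $i\notin C$.
- The *coin* steps are $\langle i,2\rangle-D=\langle i-W-1,5\rangle$ with $i\in C$. They are also test steps.

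Expand each payoff as a multilinear polynomial, indexing its coefficients by steps:
$$
\begin{aligned}
f_i(x,y,z)={}&\phi_i+\ell_{\langle i,1\rangle}x+\ell_{\langle i,2\rangle}xy+\ell_{\langle i,3\rangle}y+\ell_{\langle i+W,4\rangle}z\\
&+\big(J_{\langle i,1\rangle}x+J_{\langle i,2\rangle}xy+J_{\langle i,3\rangle}y\big)z.
\end{aligned}\tag{1}
$$
All coefficients lie in $[-1,1]$. Set every other $\ell_h$ and $J_h$ to zero, and put $\Phi_0=\sum_i\phi_i$.

The transition is $s_{h+1}=s_ha_h\xi_h$ at write steps and $s_{h+1}=s_h\xi_h$ at all other steps. The sign $\xi_h$ has conditional mean
$$
\mathbb E[\xi_h\mid s_{1:h},a_{1:h}]=\beta_h(1+\eta J_ha_h),\qquad
\beta_h=\begin{cases}\eta&\text{at coin steps},\\1-\eta&\text{otherwise}.\end{cases}\tag{2}
$$

To define the rewards, let $I_h=\{t\ge1:h-D\le t<h\}$ and $B_h=\prod_{t\in I_h}\beta_t$. Let $n_h$ be the number of test steps in $(h,h+D]$. Put $u_h=1$ at the steps $\langle i,4\rangle$, put $u_h=-1$ at the steps $\langle i,1\rangle$ with $i\ge2$, and put $u_h=0$ elsewhere. The reward is $r_h=\frac12+\frac\eta{14}\rho_h$, where
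$$
\rho_h(s,a)=\mathbf 1\{h\text{ is a test}\}\,(2+u_ha)\Big(\frac{as}{B_h}-1\Big)+\eta(\ell_h-2n_hJ_h)a.\tag{3}
$$

**Proposition 3.2.** *These data define an MDP with rewards in $[0,1]$, computable in polynomial time, and*
$$
\Big|V_D^*-\frac H2-\frac{\eta^2}{14}(\mathrm{val}-\Phi_0)\Big|\le\frac{\eta^2}{140}.
$$

Appendix A.2 contains the proof.

## 4 Planning with Delayed Observations and Hardness Analysis

The results of this section are proved in Appendix B.

### 4.1 Two States and Two Actions

**Theorem 4.1.** *For $S=A=2$, deciding whether $V_D^*\ge v$ for a given rational $v$ is PSPACE-complete. For each fixed $\delta\in(0,1)$, approximating $V_D^*$ within $H^{1-\delta}$ is PSPACE-hard, and under ETH it cannot be done in time $2^{o(D)}$ times a polynomial in the instance size.*

**Delayed versus missing observations.** Suppose instead that each state is either seen at once or lost, independently and at arbitrary rates. Then an $\epsilon$-optimal policy can be found in $A(2SH/\epsilon)^{O(S)}$ operations (Appendix C.1). The two impairments studied by Chen et al. (2023) are thus computationally very different. The current belief is a sufficient statistic under losses. Under delay, the agent must also track when the information already in transit will arrive.

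### 4.2 Hardness of Any Nontrivial Approximation

The gap in Theorem 4.1 is a vanishing fraction of $H$. A few more states make it nearly the whole range.

**Theorem 4.2.** *Fix $\delta\in(0,1)$. For $S=25$ and $A=2$, it is PSPACE-hard to distinguish $V_D^*\ge H-H^\delta$ from $V_D^*\le1$.*

**Proof sketch.** To amplify a small gap, one repeats the instance and counts failures. A constant number of states cannot store the count, so we store it as a time offset. The agent must periodically announce a secret bit, and each announcement triggers the draw of the next secret. The new secret cannot be announced safely until its observation arrives. Each failure postpones one draw, and hence every later announcement. An agent with too many failures must guess a secret or miss a deadline.

**Corollary 4.3.** *If $\mathrm{PSPACE}\ne\mathrm{BPP}$, the following hold even for learners that are given the transitions.*

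1. *For no $c>0$ does an efficient learner achieve $\mathbb E\,\mathtt{Regret}_0(K)\le\mathrm{poly}(H)K^{1-c}$ on all instances with $S=A=2$.*
2. *For no fixed integer $k\ge1$ does an efficient learner achieve $\mathbb E\,\mathtt{Regret}_0(K)\le0.99HK$ at $K=H^k$ on all instances with $S=25$, $A=2$ and large $H$.*

*If $\mathrm{PSPACE}\ne\mathrm{MA}$, then for $S=25$ and $A=2$, polynomial-size Boolean circuits cannot always implement a $D$-executable policy with value at least $V_D^*-0.99H$.*

**Statistical versus computational efficiency.** On the same instances, the algorithm of Chen et al. (2023) has regret $\mathrm{poly}(H)\sqrt K$ up to logarithms. The obstacle is therefore purely computational. The last statement of the corollary also covers polynomial-size neural policies of finite precision, however they are trained.

### 4.3 One Fixed Stationary MDP

The preceding instances encode their input in step-dependent data. Delay is also hard without this freedom.

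Consider a stationary MDP with discount factor $\alpha$. An augmented state is $\tau=(s,a_1,\dots,a_D)$. Its value $V^*_{\rm aug}(\tau)$ is the largest value of $\mathbb E\sum_{h\ge1}\alpha^{h-1}r(s_h,a_h)$ over $D$-executable policies that start at $s_1=s$ with the listed actions.

**Theorem 4.4.**

1. *There is a single finite stationary MDP with $\alpha=1/2$ for which deciding $V^*_{\rm aug}(\tau)\ge v$, given $\tau$ and $v$, is EXPTIME-complete. No deterministic algorithm decides it in time $2^{o(D)}$ times a polynomial in the input length.*
2. *There are absolute constants $S_0,A_0$ such that, for stationary MDPs of this size with $\alpha=1-1/T$ and $T$ given in unary, approximating $V^*_{\rm aug}(\tau)$ within $2^{-15}T^{-2}$ is PSPACE-hard.*

In particular, general discounted planning with a constant delay is EXPTIME-complete, which sharpens the NP-hardness proved by Walsh et al. (2009).

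## 5 RL with Slack in the Delay and Regret Analysis

The hard instances force the agent to use each observation at the moment it arrives. Against a slightly slower benchmark, the agent can instead process observations in batches. Only about $1/\kappa$ batches are in transit at once, and each is summarized by one stochastic matrix. The results of this section are proved in Appendix C.

### 5.1 Planning with Checkpoints

Fix $\kappa,\epsilon\in(0,1]$, and set $B=\lfloor\kappa D\rfloor+1$ and $G=\lceil2SH^2/\epsilon\rceil$. The steps $1,1+B,1+2B,\dots$ are *checkpoints*. A checkpoint $c$ is *visible* at step $h$ if $c\le\max\{1,h-D\}$.

The map $\mathrm{round}$ acts on each row of a stochastic matrix. It rounds the first $S-1$ entries down to multiples of $1/G$ and assigns the remaining mass to the last entry.

> **Algorithm 1: Checkpoint planning**
>
> 1. Form an MDP on *summaries* $(s;M_1,\dots,M_m;Q)$, where $s\in\mathcal S$, $m\le\lceil1/\kappa\rceil$, and the matrices are stochastic with entries in $G^{-1}\mathbb Z$. Start from $s=s_1$, an empty list, and $Q=I$.
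> 2. At step $h$, action $a$ earns $e_s^\top M_1\cdots M_mQ\,r_h(\cdot,a)$. The summary is then updated in three stages.
>    - Set $Q\leftarrow\mathrm{round}(QP_h(a))$.
>    - If $h+1$ is a checkpoint, append $Q$ to the list and set $Q\leftarrow I$.
>    - If a new checkpoint becomes visible at step $h+1$, replace $s$ by a draw from $M_1(s,\cdot)$ and delete $M_1$.
> 3. Solve this MDP by backward induction over all summaries.
> 4. To execute the resulting policy, maintain the summary, using the observed checkpoint state in place of each draw.

**Theorem 5.1.** *For every MDP and every $D$, Algorithm 1 uses $A(2SH/\epsilon)^{O(S^2/\kappa)}$ arithmetic operations on numbers of polynomial length. It returns a $D$-executable policy $\pi_D$ with*
$$
V^{\pi_D}\ge V^*_{\lfloor(1+\kappa)D\rfloor}-\epsilon.
$$

**Dependence on the slack.** When $\kappa<1/D$, the benchmark is $V_D^*$ itself. By Theorem 4.1, ETH therefore excludes computing even a number in $[V^*_{\lfloor(1+\kappa)D\rfloor}-1,\,V_D^*+1]$ in time $2^{o(1/\kappa)}$ times a polynomial. For fixed $S$, the exponent in Theorem 5.1 is optimal up to a factor $\log(H/\epsilon)$.

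**Corollary 5.2.** *For every MDP and every integer $D_{\max}\ge1$,*
$$
\frac1{D_{\max}}\sum_{D=1}^{D_{\max}}\big(V_D^*-V^{\pi_D}\big)\le\kappa H+\epsilon.
$$

**Where the hard instances lie.** Chen et al. (2023) give an example in which one more step of delay sharply reduces the optimal value. For fixed $S$, Theorem 5.1 shows that hardness at accuracy proportional to $H$ can occur only just before a steep drop of $D\mapsto V_D^*$. Corollary 5.2 says that such delays are rare in any one MDP, and Theorem 4.2 says that they can be extremely hard.

### 5.2 Regret Bound

Let $N_h^k(s,a)$ be the number of visits to $(s,a)$ at step $h$ before episode $k$. Let $\hat p_h^k(\cdot\mid s,a)$ be the empirical transition law, taken to be zero if there is no visit. Put $\iota=\log(4S^2AHK/\gamma)$.

> **Algorithm 2: Optimistic checkpoint planning**
>
> For $k=1,\dots,K$:
>
> 1. Choose a rational $b_h^k(s,a)$ between $\sqrt{\iota/\max\{1,N_h^k(s,a)\}}$ and twice this number.
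> 2. Set $\tilde p_h^k(s'\mid s,a)=\max\{0,\hat p_h^k(s'\mid s,a)-b_h^k(s,a)\}$. Send the remaining probability to a new absorbing state $\star$ with reward $1$.
> 3. Run Algorithm 1 on this MDP with $\epsilon=1/K$, and play the resulting policy.

**Theorem 5.3.** *Let $\gamma\in(0,1)$. Algorithm 2 uses $A(2SHK)^{O(S^2/\kappa)}$ arithmetic operations. For an absolute constant $c$ and every $D$, with probability at least $1-\gamma$,*
$$
\mathtt{Regret}_\kappa(K)\le cH^2\sqrt{S^3AK\iota}.
$$

Thus, for fixed $S$, efficient learning with $\sqrt K$ regret is possible for every constant $\kappa>0$. By Corollary 4.3, it is impossible at $\kappa=0$ unless $\mathrm{PSPACE}=\mathrm{BPP}$.

## 6 Conclusion

Observation delay makes the smallest nontrivial MDPs as hard to solve as general POMDPs. For a fixed number of states, the exponential cost disappears once the benchmark's delay is longer by any constant fraction.

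Two questions remain open. For stationary MDPs of fixed size and polynomial effective horizon, we prove hardness only at inverse-polynomial accuracy, and we do not know whether accuracy proportional to the horizon is tractable at every delay. Our algorithms also treat constant delays only, and we have not extended them to random delays.

## A Omitted Proofs in Section 3

### A.1 Proof of Proposition 3.1

Prefix the program with constant maps that set all registers to $1$, so that the initial contents do not matter. Let $m$ be the resulting number of instructions, and put $W=2n+1$.

Identify an index $j$ with the *cell* $(l,x)$ defined by $2j=(2W+1)l+x$ and $0\le x\le2W$. We call $l$ the layer and $x$ the position. The cells are exactly the pairs with $l\equiv x\pmod2$. Let $T$ be the index of $(4m,2W)$.

For $l\ge1$ and $1\le x\le2W-1$, the indices $j-W-1$ and $j-W$ are the cells $(l-1,x-1)$ and $(l-1,x+1)$. We call them the parents of $j$. We impose a *rule* $F$ on cell $j$ by setting
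$$
f_{j-W}=-\mathbf 1\{y_j\ne F(y_{j-W-1},y_{j-W})\}.
$$
A cell without a rule contributes zero.

After $q$ instructions, register $k$ is held in cell $(4q,4k)$. Each instruction uses four layers, as follows.

- An unaffected register at position $x$ is copied through the positions $x+1,x,x+1,x$.
- If instruction $q$ chooses or tosses register $k$, then cell $(4q,4k)$ has no rule. It belongs to $C$ in the case of a toss.
- To apply $(F_1,F_2)$ to values $v,w$ at positions $x,x+4$, use the table below. Each entry is a function of its parents, since either of $(v,vw)$ and $(vw,w)$ determines $(v,w)$.

| Layer | $x$ | $x+1$ | $x+2$ | $x+3$ | $x+4$ |
|---|---|---|---|---|---|
| 1 | | $v$ | | $w$ | |
| 2 | $v$ | | $vw$ | | $w$ |
| 3 | | $F_1(v,w)$ | | $F_2(v,w)$ | |
| 4 | $F_1(v,w)$ | | | | $F_2(v,w)$ |

Finally, for the index $j$ of $(4m,4)$, add $\mathbf 1\{y_j=1\}$ to $f_{j-W}$.

Elements of $C$ lie in distinct positive layers divisible by four. Hence they are at least $W+2$ and are more than $W$ apart. If $i\in C$ is the cell $(4q,4k)$, then $i+W$ is the cell $(4q+1,4k-1)$, which either has no rule or copies $y_i$. So $f_i$ ignores its first argument, as required.

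A player who obeys all rules and imitates an optimal prover obtains the value of the program. Conversely, fix a deterministic strategy. Its sign in each choice cell is a function of earlier tosses, so it defines a prover. If a rule is broken, then $\Phi\le0$. Otherwise $\Phi$ is the indicator that this prover succeeds. The two values are therefore equal. ∎

### A.2 Proof of Proposition 3.2

**Validity.** The means in (2) lie in $[0,1]$. Coin steps are at least $6(W+1)>D$ apart, so $B_h\ge\eta(1-\eta)^D\ge\eta/2$. Hence
$$
|\rho_h|\le3(2/\eta+1)+\eta(1+2D)\le7/\eta,
$$
and $r_h\in[0,1]$. All numbers have polynomial length. It remains to show that the optimal expected sum of the $\rho_h$ is within $\eta/10$ of $\eta(\mathrm{val}-\Phi_0)$.

**Conditional rewards.** Fix a deterministic $D$-executable policy. Its information at step $h$ is $\mathcal F_h=\sigma(\xi_t:t<h-D)$. Define the $\mathcal F_h$-measurable *nominal state*
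$$
\hat s_h=\prod_{t<h,\ t\text{ write}}a_t\ \prod_{t<h-D}\xi_t,
\qquad\text{so that}\qquad s_h=\hat s_h\prod_{t\in I_h}\xi_t.
$$
Given $\mathcal F_h$, the actions $a_1,\dots,a_h$ are fixed. The signs $\xi_t$ with $t\in I_h$ are then independent, with the means in (2). Therefore
$$
\mathbb E[s_h\mid\mathcal F_h]=\hat s_hB_h\Pi_h,\qquad \Pi_h=\prod_{t\in I_h}(1+\eta J_ta_t)>0.
$$
It follows that $\mathbb E\sum_h\rho_h(s_h,a_h)=\mathbb E R(\xi)$, where
$$
R(\xi)=\sum_{h\text{ test}}(2+u_ha_h)(a_h\hat s_h\Pi_h-1)+\eta\sum_h(\ell_h-2n_hJ_h)a_h.
$$
Since $D\le H$ and $\eta H\le1$,
$$
|\Pi_h-1|\le2\eta H,\qquad \Big|\Pi_h-1-\eta\sum_{t\in I_h}J_ta_t\Big|\le\eta^2H^2.\tag{4}
$$

Call a run *truthful* if $a_h=\hat s_h$ at every test step. A test with $a_h\ne\hat s_h$ contributes at most $-1$ to the first sum in $R$. Thus
$$
|R|\le9\eta H^2\ \text{ on truthful runs},\qquad R\le-1+9\eta H^2\ \text{ on all other runs}.\tag{5}
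$$

**Quiet runs.** Call $\xi$ *quiet* if $\xi_t=1$ at every step that is not a coin step. On a quiet run, $\hat s_h$ can change only between the steps $\langle i,2\rangle$ and $\langle i,3\rangle$. Put $y_i=\hat s_{\langle i,3\rangle}$. Then
$$
y_i=y_{i-1}a_{\langle i,2\rangle}\quad(i\notin C),\qquad y_i=y_{i-1}\xi_{\langle i,2\rangle-D}\quad(i\in C).\tag{6}
$$

Suppose the run is also truthful. Then $a_{\langle i,1\rangle}=y_{i-1}$, and $a_{\langle i,q\rangle}=y_i$ for $q\ge3$. For $i\notin C$ we have $a_{\langle i,2\rangle}=y_{i-1}y_i$, while for $i\in C$ the coefficients at step $\langle i,2\rangle$ vanish. Since $\langle i,q\rangle+D=\langle i+W,q+3\rangle$ for $q\le3$, expansion (1) gives
$$
\Phi(y)-\Phi_0=\sum_h\ell_ha_h+\sum_{t:J_t\ne0}J_ta_ta_{t+D}.
$$
The partial sum $U_h=\sum_{t\le h}u_ta_t$ equals $0$ at $h=\langle i,q\rangle$ for $q\le3$, and equals $y_i$ for $q\ge4$. So $U_{t+D}-U_t=a_{t+D}$ whenever $J_t\ne0$. Exchanging the order of summation gives
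$$
\sum_{h\text{ test}}(2+u_ha_h)\sum_{t\in I_h}J_ta_t=\sum_{t:J_t\ne0}J_ta_t\,(2n_t+a_{t+D}).
$$
The terms containing $n_t$ cancel in $R$. By (4), every quiet truthful run therefore satisfies
$$
|R-\eta(\Phi(y)-\Phi_0)|\le3\eta^2H^3.\tag{7}
$$
We also have $|\Phi-\Phi_0|\le2T\le H$. By (5), the upper bound on $R$ in (7) thus holds on all quiet runs, truthful or not.

**Comparison with the game.** Let $\xi^\circ$ be quiet, with independent fair signs at the coin steps. At each step, the conditional law of $\xi_t$ is within $\eta$ in total variation of the law of $\xi_t^\circ$. By Fact D.4, we can couple them so that $\mathbb P(\xi\ne\xi^\circ)\le\eta H$.

Let $y^\circ$ be the sequence (6) that the policy produces under $\xi^\circ$. The action at step $\langle i,2\rangle$ sees exactly the coins belonging to indices of $C$ below $i$. So $y^\circ$ is a play of the game under a legal strategy, and $\mathbb E\Phi(y^\circ)\le\mathrm{val}$. Use (7) when $\xi=\xi^\circ$ and (5) otherwise. This gives
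$$
\mathbb ER(\xi)\le\eta\big(\mathbb E\Phi(y^\circ)-\Phi_0\big)+3\eta^2H^3+\eta H\cdot10\eta H^2\le\eta(\mathrm{val}-\Phi_0)+\frac\eta{10}.
$$

For the lower bound, use the policy that plays $\hat s_h$ at every test. At write steps it follows an optimal game strategy, applied to the earlier signs $\hat s_{\langle j,3\rangle}$. This policy is executable and always truthful, and $\mathbb E\Phi(y^\circ)=\mathrm{val}$. The two-sided bounds in (5) and (7) give $\mathbb ER(\xi)\ge\eta(\mathrm{val}-\Phi_0)-\eta/10$. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

The backward recursion over observed histories has depth $H$ and involves rationals of polynomial length. Evaluating it depth first shows membership in PSPACE.

For hardness, take the verifier in Fact D.1 and compile its computation into Boolean circuits, with one register per wire. Adjacent swaps can bring any two registers together. We thus obtain a register program whose value is $1$ on yes-inputs and at most $1/2$ on no-inputs. Propositions 3.1 and 3.2 give an MDP of polynomial horizon $H_0$ and a computable threshold $v$ such that
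$$
V_D^*\ge v\ \text{ on yes-inputs},\qquad V_D^*\le v-g\ \text{ on no-inputs},\qquad g=\eta^2/50.\tag{8}
$$

Concatenate $N$ copies, replacing the last transition of each by a reset to the initial state. Conditional on the past, the agent's behavior within a copy is a $D$-executable policy for that copy. Every such policy is also available to it. Hence the optimal value is multiplied by exactly $N$. A polynomially large $N$ satisfies $Ng>2(NH_0)^{1-\delta}$, which proves hardness of approximation.

A 3-CNF formula on $n$ variables gives a program with $n+2$ registers. The prover chooses an assignment, and the two extra registers evaluate the clauses one at a time. The value is $1$ or $0$ according to satisfiability. The resulting MDP has polynomial size and $D=O(n)$, which proves the ETH statement. ∎

### B.2 Proof of Theorem 4.2

Start from the instance (8) for an input of length $n$. Call it the *base* MDP, and denote its delay by $D_0$. Use the costs $c_h=1-r_h$. The least expected total cost is at most a known number $c$ on yes-inputs and at least $c+g$ on no-inputs. Append zero-cost steps so that the horizon $H_0$ is divisible by $D_0+1$. Set
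$$
\mu=\frac g{H_0^2},\qquad N=\Big\lceil\frac{8nH_0^2}{\mu^2g^2}\Big\rceil,\qquad M=\lfloor N\mu(c+g/4)\rfloor,
$$
$$
L=2M+5,\qquad D=(D_0+1)L-2.
$$
The integers $N,M,L,D$ are polynomial in $n$.

**Construction of one round.** A state consists of a base state, a secret $z\in\{\pm1\}$, a flag $e\in\{0,1\}$ and a count $f\in\{0,1,2\}$. There is also an absorbing *dead* state, for a total of 25. Initially $z=1$ and $e=f=0$.

A round runs $N$ concatenated copies of the base MDP. Each of the $NH_0$ base steps occupies a *frame* of $L$ steps. The first step of the frame performs the base transition. Independently of that transition, a *tick* occurs with probability $\mu c_h(s,a)$ and sets $f=1$.

The remaining steps of a frame do nothing, except in the frames numbered $k(D_0+1)$ for $k\ge1$. There they form *window* $k$, which has three parts.

1. An opening step sets $e=1$ and increases $f$ by one, capped at 2.
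2. Slots $0,\dots,M$ follow, with two steps each.
   - Action $1$ announces "$z=1$" at the first step of a slot and "$z=-1$" at the second. Action $-1$ is silent.
   - An announcement made while $e=1$ is an *answer*. It sets $e=0$ if correct and leads to the dead state otherwise. Other announcements are ignored.
   - At the second step of a slot, after any answer is processed, if $e=0$ and $f>0$ then $z$ is redrawn uniformly and $f$ decreases by one.
3. A closing step leads to the dead state unless $e=f=0$.

For the analysis, let the base process and its ticks continue unseen after death. Let $\chi_k\in\{0,1\}$ indicate that a tick occurs in one of the $D_0+1$ frames ending with window $k$.

**The base process has delay $D_0$.** The outcome and tick of base step $b$ become visible at step
$$
(b-1)L+2+D=(b+D_0)L.
$$
This is after base step $b+D_0$ and before base step $b+D_0+1$. Everything else that the agent sees is determined by the visible base history, its own actions and independent randomness. Hence its base actions form a randomized $D_0$-executable policy, and it can implement any such policy.

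**Counting ticks.** Let $X_j$ be the number of ticks in copy $j$. Let $Y_j\in[0,H_0]$ be the sum of the $\chi_k$ belonging to that copy. Then
$$
X_j-\binom{X_j}2\le\mathbf 1\{X_j\ge1\}\le Y_j\le X_j.
$$
Given the past, the mean of $X_j$ is $\mu$ times the expected cost of copy $j$. The mean of $\binom{X_j}2$ is at most $\mu^2H_0^2/2=\mu g/2$.

Thus the conditional mean of $Y_j$ is at most $\mu c$ under optimal play on a yes-input. It is at least $\mu(c+g/2)$ under any play on a no-input. Applying Fact D.3 with deviation $N\mu g/4$ gives, in these two cases respectively,
$$
\mathbb P\Big(\sum_k\chi_k>M\Big)\le e^{-n}\qquad\text{and}\qquad\mathbb P\Big(\sum_k\chi_k\le M\Big)\le e^{-n}.\tag{9}
$$

**Answer times record the count.** Suppose the agent answers correctly in slot $o_k$ of window $k$. It survives that window exactly when $o_k+\chi_k\le M$. In that case the last redraw occurs at the second step $t$ of slot $o_k+\chi_k$.

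Windows are $D+2$ steps apart. The redrawn secret becomes visible at step $t+D+1$, which is the first step of slot $o_k+\chi_k$ in window $k+1$. The agent recognizes it as final because the observed state has $e=f=0$.

On a yes-input, the agent can therefore answer correctly with $o_1=0$ and $o_{k+1}=o_k+\chi_k$, while playing optimally in the base process. By (9), it survives the round with probability at least $1-e^{-n}$.

On a no-input, fix any deterministic policy. Call an answer in window $k+1$ *early* if its slot is smaller than $o_k+\chi_k$. An early answer is given no later than step $t+D$. Whether it is given, and what it announces, are therefore determined by the history before the redraw at step $t$. So the first early answer, if there is one, is wrong with probability $1/2$.

If there is no early answer, survival requires $\sum_k\chi_k\le M$. By (9), the agent survives the round with probability at most $1/2+e^{-n}\le3/4$ for $n\ge2$.

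**Amplification.** Concatenate $n$ rounds with zero reward, resetting every live state at the end of each round. Let $H_1$ be their total length. Extend the horizon to $H=(H_1+1)^{\lceil1/\delta\rceil}$ with steps that leave the state unchanged and pay $1$ unless it is dead.

For large $n$, a yes-input has
$$
V_D^*\ge(H-H_1)(1-ne^{-n})\ge H-H_1-1\ge H-H^\delta.
$$
On a no-input, the bound for one round holds conditionally on earlier rounds, so $V_D^*\le H(3/4)^n\le1$. ∎

### B.3 Proof of Corollary 4.3

We can simulate an efficient learner on a given instance. By independent repetitions, we can then estimate its expected reward per episode within $1$ in randomized polynomial time. This expected reward never exceeds $V_D^*$.

In case 1, a polynomial $K$ makes the expected reward per episode at least $V_D^*-1$. We then approximate $V_D^*$ within $2$, and Theorem 4.1 gives $\mathrm{PSPACE}=\mathrm{BPP}$.

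In case 2, apply Theorem 4.2 with $\delta=1/2$. The expected reward per episode is at least $0.01H-\sqrt H$ on yes-inputs and at most $1$ on no-inputs, which gives the same collapse.

For the last statement, Merlin sends the circuit. Arthur estimates its value by simulation, feeding it only the delayed history. The same gap shows that $\mathrm{PSPACE}\subseteq\mathrm{MA}$. ∎

### B.4 Proof of Theorem 4.4

**Local constraints.** Fix a one-tape machine that stays within its input cells and halts on every run. It has deterministic states, choice states controlled by a prover, and coin states. We may assume that its first step is deterministic, and that choice and coin steps change only the control state. Accepting configurations are repeated forever.

Write each configuration as a separator followed by the tape, with the control state attached to the scanned cell. This is a word of some length $n$ over a fixed alphabet $\Gamma$. Put $D=n+1$, which we may assume is at least 3. Let $a_{1:D}$ be the initial configuration followed by a separator.

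A cell of the next configuration depends only on that cell and its two neighbors. Hence there is a fixed map $\mathcal N:\Gamma^3\times\{\pm1\}\to2^\Gamma$ such that the constraints
$$
a_{t+D}\in\mathcal N(a_t,a_{t+1},a_{t+2},\omega_t),\qquad t\ge1,\tag{10}
$$
hold exactly when $a_1a_2\cdots$ lists the configurations of a run that does not reject. If $a_{t+1}$ carries a coin state, the sign $\omega_t$ selects the successor. If it carries a choice state, both successors are allowed. If it carries the rejecting state, the set is empty.

Let $\omega_1=1$, and let $\omega_2,\omega_3,\dots$ be independent fair signs. A *strategy* chooses each $a_{t+D}$ as a function of $\omega_1,\dots,\omega_t$. Let $q_t$ be the probability that it violates constraint $t$. As long as it obeys (10), a strategy is a prover for the machine, with the unused signs serving as private randomness.

**The MDP.** Let $\alpha\in[1/2,1)$ and $\Lambda=4/(1-\alpha^2)$. The action set is $\Gamma\cup\{\mathsf{stop}\}$. There are three kinds of states:

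- two *main* states $\omega\in\{\pm1\}$;
- *probe* states, which store a sign, the first three actions read (or fewer), and the last action read;
- a cost-free absorbing sink.

We specify costs, and take the reward to be $1-\text{cost}/\Lambda$.

- In main state $\omega$, an action $a\in\Gamma$ is free. With probability $\alpha$, the next state is a uniform main state. Otherwise a probe is *launched*, which stores $\omega$ and has read $a$.
- In a probe state, an action $a\in\Gamma$ costs $1$. With probability $\alpha^2$ the probe reads $a$, and otherwise the state moves to the sink.
- The action $\mathsf{stop}$ leads to the sink. It costs $\Lambda$ in a main state. In a probe state, it costs $0$ if three actions have been read and the last action belongs to $\mathcal N$ of the first three and the stored sign. Otherwise it costs $1$.

The numbers of states and actions depend only on the machine. Let $\tau$ consist of the main state $1$ and the queue $a_{1:D}$.

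**Optimal stopping.** Once the agent has seen a probe, the current state is a probe or the sink. Stopping is then optimal, since in a probe it costs at most $1$ while every other action costs $1$.

Suppose instead that at a step $h>D$ the agent has seen only main states and has not yet stopped. The current state is main with conditional probability $\alpha^D$. It is a probe with conditional probability
$$
\sum_{j=1}^D\alpha^{D-j}(1-\alpha)\alpha^{2(j-1)}\le\alpha^{D-1}\le2\alpha^D.
$$
Never stopping costs at most $1/(1-\alpha^2)$ from any state, and nothing from the sink. Its conditional cost is thus at most $3\alpha^D/(1-\alpha^2)$. Stopping costs at least $\Lambda\alpha^D$, which is larger.

We may therefore restrict attention to policies that follow a strategy until they see a probe, and then stop.

**The optimal cost.** A probe is launched at step $t$ with probability $\alpha^{t-1}(1-\alpha)$, independently of $\omega_{1:t}$. While it survives, it pays $1$ at each of the steps $t+1,\dots,t+D$. With probability $\alpha^{2D}$ it survives until it is stopped at step $t+D+1$, and it then pays $1$ exactly when constraint $t$ fails. The actions up to step $t+D$ do not depend on the launch. Hence the expected discounted cost is
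$$
\begin{aligned}
&\sum_{t\ge1}\alpha^{t-1}(1-\alpha)\Big[\sum_{j=1}^D\alpha^{t+j-1}\alpha^{2(j-1)}+\alpha^{t+3D}q_t\Big]\\
&\qquad=\frac{\alpha(1-\alpha^{3D})}{(1+\alpha)(1-\alpha^3)}+(1-\alpha)\sum_{t\ge1}\alpha^{2t-1+3D}q_t.
\end{aligned}\tag{11}
$$
The first term on the right is an explicit *baseline*.

**Part 1.** Take the language in Fact D.2 and an alternating linear-space machine for it. Treat its universal states as coin states, and set $\alpha=1/2$.

If the input is accepted, some strategy has $q_t=0$ for all $t$. Otherwise every strategy, including an optimal one, has some $q_t>0$. So the optimal cost equals the baseline exactly on accepted inputs.

The corresponding threshold has $O(D)$ bits, and $D$ exceeds the input length by a constant. This gives both EXPTIME-hardness and the unconditional lower bound. Membership in EXPTIME holds for every stationary MDP, by linear programming on the $SA^D$ augmented states.

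**Part 2.** Take the verifier of Fact D.1 for a fixed PSPACE-complete language, with its input padded to its space bound. Choose a polynomially bounded $T\ge D$ such that the first $T$ symbols of every run contain its halting configuration. Set $\alpha=1-1/T$.

On yes-inputs, the optimal cost is the baseline. On no-inputs, every strategy has $\sum_{t\le T}q_t\ge1/2$. Since $\alpha^T\ge1/4$, the cost (11) then exceeds the baseline by at least $\alpha^{5T}/(2T)\ge2^{-11}/T$. As $\Lambda\le4T$, the gap in value is at least $2^{-13}T^{-2}$. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 5.1

**Batched policies.** Let $c(h)$ be the last checkpoint visible at step $h$. Call a policy *batched* if $a_h$ depends only on $s_1,\dots,s_{c(h)}$ and earlier actions. Put $D^+=D+B-1=\lfloor(1+\kappa)D\rfloor$. Then
$$
\max\{1,h-D^+\}\le c(h)\le\max\{1,h-D\}.
$$
So every $D^+$-executable policy is batched, and every batched policy is $D$-executable.

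**Exact summaries.** Consider the summary in Algorithm 1 without rounding. At step $h$ it consists of:

- the state $s_{c(h)}$;
- the products of transition matrices over the completed blocks after $c(h)$;
- the product $Q$ over the current, incomplete block.

The list has at most $\lceil D/B\rceil\le\lceil1/\kappa\rceil$ entries.

Under a deterministic batched policy, the history up to $c(h)$ fixes all actions through step $h$. Given that history, the states up to step $h+1$ form the Markov chain driven by those actions. The conditional mean reward and the law of the next summary are therefore those in line 2 of the algorithm, and they depend only on the current summary and action.

By backward induction, some optimal batched policy depends only on the exact summary. In particular, it is a *checkpoint policy*: a deterministic policy that uses no states other than the visible checkpoint states. Its value is at least $V_{D^+}^*$.

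**Rounding error.** Every checkpoint policy $\pi$ can also be run in the rounded MDP, with the draws playing the role of the checkpoint states. Let $\tilde V^\pi$ be its value there.

One rounding changes a row by at most $S/G$ in total variation, and multiplication by a stochastic matrix does not increase this distance. So a rounded product over $b$ steps has row error at most $bS/G$.

Fix $h$. In the true MDP, the expected reward at step $h$ is obtained by drawing the checkpoint states up to $h$ from the successive block products, drawing $s_h$ from $Q$, and evaluating $r_h(s_h,a_h)$. Each of these matrices, and also $a_h$, is determined by the checkpoint states drawn before it is used. The expected reward in the rounded MDP has the same description with rounded matrices.

The blocks have total length less than $H$. By Fact D.4, the two expected rewards differ by at most $HS/G$. Summing over $h$ gives
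$$
|V^\pi-\tilde V^\pi|\le H^2S/G\le\epsilon/2.
$$
The algorithm returns a checkpoint policy that maximizes $\tilde V^\pi$, so its true value is at least $V^*_{D^+}-\epsilon$.

Each step has at most $S(G+1)^{S^2(\lceil1/\kappa\rceil+1)}$ summaries, which gives the operation count. ∎

**Missing observations.** With independent losses and no delay, the current belief is a sufficient summary. Rounding it after each step leaves at most $(G+1)^S$ summaries. Conditional on the set of observed steps, the comparison above applies with those steps as checkpoints. This proves the bound quoted in Section 4.1.

### C.2 Proof of Corollary 5.2

Let $b=\lfloor\kappa D_{\max}\rfloor$. For $D\le D_{\max}$, Theorem 5.1 and monotonicity give
$$
V_D^*-V^{\pi_D}\le V_D^*-V_{D+b}^*+\epsilon.
$$
The sum of $V_D^*-V^*_{D+b}$ over $D=1,\dots,D_{\max}$ telescopes to at most $bH$. ∎

### C.3 Proof of Theorem 5.3

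Write $w_h^k(s,a)=\sqrt{\iota/\max\{1,N_h^k(s,a)\}}$. Apply Fact D.3 to the successive samples from each $(h,s,a)$, and take a union bound over sample sizes and next states. With probability at least $1-\gamma/2$, every entry of every $\hat p_h^k$ is then within $w_h^k$ of the truth. For unvisited pairs this holds because $\iota\ge1$.

On this event, $\tilde p_h^k\le p_h$ entrywise. Moreover, the probability $m_h^k(s,a)$ of moving to $\star$ is at most $\min\{1,3Sw_h^k(s,a)\}$.

For any policy, couple the optimistic MDP with the true one as follows. After a true transition $(s,a,s')$, keep it with probability $\tilde p_h^k(s'\mid s,a)/p_h(s'\mid s,a)$, and otherwise move to $\star$. The two trajectories agree until this move, and the optimistic one earns the maximal reward afterwards. Its value $\tilde V_k^\pi$ therefore satisfies
$$
V^\pi\le\tilde V_k^\pi\le V^\pi+H\,\mathbb E^\pi\sum_hm_h^k(s_h,a_h),
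$$
where the expectation is taken in the true MDP. Together with Theorem 5.1, this gives
$$
V^*_{\lfloor(1+\kappa)D\rfloor}-V^{\pi^k}\le\frac1K+H\,\mathbb E^{\pi^k}\sum_hm_h^k(s_h,a_h).
$$

The inner sum always lies in $[0,H]$. By Fact D.3, with probability at least $1-\gamma/2$, the sum over $k$ of these expectations exceeds the realized sum by at most $H\sqrt{K\iota}$. Counting visits and applying the Cauchy–Schwarz inequality gives
$$
\sum_{k,h}w_h^k(s_h^k,a_h^k)\le3H\sqrt{SAK\iota}.
$$
Hence
$$
\mathtt{Regret}_\kappa(K)\le1+H^2\sqrt{K\iota}+9H^2\sqrt{S^3AK\iota}.
$$
The operation count is that of $K$ calls to Algorithm 1 with $S+1$ states. ∎

## D Helper Results

**Fact D.1** (Shamir, 1992). Every language in PSPACE has a polynomial-time public-coin interactive proof. On yes-inputs, some prover is accepted with probability $1$. On no-inputs, every prover is accepted with probability at most $1/2$.

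**Fact D.2.** Some language decided by an alternating machine in linear space is EXPTIME-complete and cannot be decided in deterministic time $2^{o(n)}$.

Indeed, alternating linear space equals deterministic time $2^{O(n)}$ (Chandra et al., 1981). This class contains an EXPTIME-complete language, by padding. By the time hierarchy theorem (Hartmanis and Stearns, 1965), it also contains a language not decidable in time $O(2^n)$. Take their disjoint union. A step counter and a larger alphabet make the machine halt on every run and stay within its input cells.

**Fact D.3** (Azuma–Hoeffding). Let $Y_1,\dots,Y_N\in[0,b]$ be adapted, with conditional means $\bar Y_j$ given the past. For $t>0$, each of the events $\sum_j(Y_j-\bar Y_j)\ge t$ and $\sum_j(Y_j-\bar Y_j)\le-t$ has probability at most $\exp(-2t^2/(Nb^2))$.

**Fact D.4** (Sequential coupling). Suppose that, given any common prefix, the $j$-th terms of two random sequences have conditional laws within $\epsilon_j$ in total variation. Then the sequences can be coupled so that they differ with probability at most $\sum_j\epsilon_j$. This follows by using a maximal coupling at each step while the prefixes agree.
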